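# Lee–Yang zeros and symmetry breaking in the fermionic random matrix model with fixed couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 0-dimensional SYK model with replicas is studied for a single sample of its Gaussian couplings. The interaction order $q\ge4$ is even and fixed, and $N\to\infty$ through multiples of $q$. For two replicas we prove that the zeros of the partition function in the complex source lie exactly on $q$ rays, apart from a number of exceptions that is bounded in probability. We find the limiting law of this number. The probability that there are no exceptions tends to an explicit constant strictly between 0 and 1, approximately $1-1.34\cdot10^{-5}$ for $q=4$. For any fixed even number of replicas and a generic direction of the source, we prove that the Bogoliubov quasi-averages exist in probability and are given by a maximum weight perfect matching of the replicas.

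## 1 Introduction

In the theory of Yang and Lee, phase transitions occur where zeros of the partition function accumulate. For the Ising ferromagnet these zeros lie exactly on a circle already in finite volume [1].

Aref'eva and Volovich [2] found spontaneous symmetry breaking in the fermionic random matrix model [3]. They coupled two replicas by a complex source $A$, averaged over the couplings $J$, and took $N\to\infty$ before $A\to0$. In their cases $q=2,4$, the order parameter depends on the direction from which $A$ approaches zero, and it jumps across the rays of the star
$$\mathcal S=\{A\in\mathbb C:\ A^q\ge0\}.$$

In this note we ask whether there is a Lee–Yang theorem behind these rays. *Do the zeros of the partition function of one sample, with no averaging, lie on $\mathcal S$?* For $q=2$ they do, because they are the eigenvalues of a Hermitian matrix. For $q\ge4$ that argument is not available.

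The answer for even $q\ge4$ is Theorem 1. Outside a disc of radius of order $1/N$, all zeros lie exactly on $\mathcal S$ with high probability, one between each two consecutive quantiles of the limiting density. Inside the disc the outcome is decided by one number, the hyperpfaffian of $J$. Each time its normalized square passes one of an explicit sequence of thresholds, $2q$ zeros leave the star. Theorem 2 identifies the phases of a single sample for any even number of replicas: a generic source breaks the symmetry by pairing the replicas.

The zeros of the *averaged* polynomial were studied by the saddle point method by Delporte, La Scala, Sasakura and Toriumi [4]. They obtained the star and a Fuss–Catalan density, and left the comparison with the quenched model open. Rigorous asymptotics for closely related deterministic polynomials are due to Neuschel [5].

The model with fixed couplings was analysed by Saad, Shenker, Stanford and Yao [6], who also discuss a coupling between two replicas; see also [7]. Our expansion in Sect. 4.1 is a form of their decomposition into wormhole and half-wormhole terms. The Gaussian limit of the hyperpfaffian and the pairing saddle points at zero source appear in [6, 8]. To locate individual zeros one needs in addition estimates on the star itself, where the average oscillates, uniformly from the origin to the edge. Recent theorems on zeros for the quantum SYK model [9, 10] concern complex temperature and give zero-free regions for a single sample.

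Section 2 recalls quasi-averages and treats an example. The model and the results are stated in Sect. 3. The theorems are proved in Sects. 4 and 5.

## 2 Setup

### 2.1 Quasi-averages and zeros

Let a partition function $Z_N(A)$ depend holomorphically on a symmetry breaking source $A$. The order parameter and its quasi-average [11] in the direction $B$ are
$$Q^{(N)}(A)=-\frac1N\,\partial_A\log Z_N(A),\qquad \lim_{a\downarrow0}\ \lim_{N\to\infty}Q^{(N)}(aB).$$
For random $Z_N$, the inner limit is understood in probability. The zeros of $Z_N$ are the poles of $Q^{(N)}$, so lines of zeros that reach the origin separate directions with different quasi-averages.

Throughout, $q\ge4$ is even and fixed.

### 2.2 Example

The simplest partition function with $q$ competing phases is $W(NA)$, where
$$W(t)=\frac1q\sum_{\omega^q=-1}e^{\omega t}=\sum_{j\ge0}\frac{(-1)^jt^{qj}}{(qj)!}.$$
Adding a constant to it does not change the quasi-averages in directions off $\mathcal S$, but it can move zeros off $\mathcal S$. To see when this happens we need the critical values of $W$. The zeros of this Mittag-Leffler function were studied by Wiman [12]; we give a direct proof of what we use. Put $t_j=\pi j/\sin(\pi/q)$.

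**Lemma 1.** *The positive zeros $a_1<a_2<\dots$ of $W$ are simple, and $t_{j-1}<a_j<t_j$. The nonnegative critical points are $b_0=0$ and one point $b_j$ in each interval $(a_j,a_{j+1})$. The numbers $\mu_j=(-1)^jW(b_j)$ satisfy*
$$1=\mu_0<\mu_1<\mu_2<\cdots,\qquad \mu_j\ge(-1)^jW(t_j)\to\infty .$$

*Proof.* For $l\in\mathbb Z$ let $V_l(t)=q^{-1}\sum_{\omega^q=-1}\omega^{-l}e^{\omega t}$. These functions are real, $V_0=W$, $V_l'=V_{l-1}$, $V_{l+q}=-V_l$, and $V_l$ has the parity of $l$. For every $k$ and every root $\omega$,
$$e^{\omega t}=\sum_{l=k}^{k+q-1}\omega^lV_l(t),\qquad V_k(t+s)=\sum_{l=0}^{q-1}V_{k-l}(t)V_l(s).\tag{1}$$

Suppose that at a time $s_{k-1}$ we have $V_k>0$ and $V_{k+1},\dots,V_{k+q-1}\ge0$. This holds for $k=0$ with $s_{-1}=0$. As long as $V_k$ stays positive, the other $q-1$ functions increase strictly. Thus $V_k'=-V_{k+q-1}$ is negative and decreasing, and $V_k$ reaches zero at a finite time $s_k$. At that time $V_{k+1},\dots,V_{k+q-1}>0$, so the construction continues.

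Take $\omega=e^{i\pi/q}$ in (1) and follow the argument of $e^{\omega t}$ continuously from $t=0$. This gives
$$(k+1)\pi/q\le s_k\sin(\pi/q)\le(k+q-1)\pi/q .$$
Hence $s_k\to\infty$, $a_j=s_{q(j-1)}\in(t_{j-1},t_j)$ and $b_j=s_{qj-1}$. The two leading exponentials give $(-1)^jW(t_j)\sim\frac2q e^{\pi j\cot(\pi/q)}$.

It remains to compare $\mu_j$ and $\mu_{j+1}$. Let $Y=V_{qj}=(-1)^jW$, $b=b_j$ and $a=a_{j+1}$. For $1\le l<q$ we have $V_{qj-l}(b)\le0$, $V_{qj-l}(a)<0$, and $V_l>0$ on $(0,s_0]$. Since $V_0(s_0)=0$, formula (1) gives $Y(b+s_0)\le0$, so $a-b\le s_0$. For $0<s\le a-b$ it then gives
$$Y(a+s)+Y(a-s)=2\sum_{l=2,4,\dots,q-2}V_{qj-l}(a)V_l(s)<0 .$$
So $Y<0$ on $(a,2a-b]$ and $Y(2a-b)<-\mu_j$. Therefore $\mu_{j+1}>\mu_j$. ∎

Define
$$\nu(s)=\#\{j\text{ odd}:\ 1+\mu_j<s\}.$$

**Corollary.** *Let $s>0$ differ from all $1+\mu_j$, and let $K>0$ be even with $W(t_K)>|1-s|$. Then $W-1+s$ has exactly $K-2\nu(s)$ zeros in $[0,t_K]$. They are simple and interior.*

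*Proof.* There are no zeros between $t_K$ and $b_K$. Each of the $K$ monotone pieces of $W$ on $[0,b_K]$ joins a value at least 1 to a value $-\mu_j$ with $j$ odd. It crosses the level $1-s$ unless $1+\mu_j<s$. Each odd $j<K$ belongs to two pieces, and no $j>K$ is counted by $\nu(s)$. ∎

## 3 Fermionic random matrix model with fixed couplings

### 3.1 Model

Let $N=qn$, let $M$ be even, and let $\chi_j^\alpha$ be Grassmann variables with $1\le j\le N$ and $1\le\alpha\le M$. For $I\subset\{1,\dots,N\}$, write $\chi_I^\alpha$ for the ordered product. The couplings $J_I$, $|I|=q$, are independent real centered Gaussians with
$$\mathbb EJ_I^2=q!\,\tau,\qquad\tau=N^{1-q}/q .$$
For a complex antisymmetric $M\times M$ matrix $A$, put
$$Z_J(A)=\int d\chi\,\exp\Big(\kappa\sum_{\alpha,I}J_I\chi_I^\alpha-\sum_{\alpha<\beta}A_{\alpha\beta}\sum_j\chi_j^\alpha\chi_j^\beta\Big),\qquad\kappa=i^{q/2+1}.$$
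The measure is normalized so that $Z_0(A)=\operatorname{Pf}(A)^N$. For $q$ divisible by 4 this is the model of [2] with unit coupling strength, up to the sign of $J$. For other $q$ we have included the usual factor $i^{q/2}$.

Denote pairs $\alpha<\beta$ by $e$. We have $\kappa^2=-(-1)^{q/2}$ and
$$\sum_I\chi_I^\alpha\chi_I^\beta=\frac{(-1)^{q/2}}{q!}\Big(\sum_j\chi_j^\alpha\chi_j^\beta\Big)^q .$$
The Gaussian average is therefore
$$\mathbb EZ_J(A)=\exp\Big(-\tau\sum_e\partial_{A_e}^q\Big)\operatorname{Pf}(A)^N.\tag{2}$$
The symmetry $\chi^\alpha\to\pm\chi^\alpha$ forces $Q^{(N)}(0)=0$ for almost every sample.

Define the hyperpfaffians by $\exp(\sum_IJ_I\chi_I)=\sum_S\operatorname{PF}(J_S)\chi_S$. For $|S|=qk$, $\operatorname{PF}(J_S)$ is a signed sum over the partitions of $S$ into blocks of size $q$. Hence
$$m_k:=\mathbb E\operatorname{PF}(J_S)^2=(qk)!\,\tau^k/k! .$$
Let $g_N=\operatorname{PF}(J)/\sqrt{m_n}$ be the normalized hyperpfaffian of the whole tensor.

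For $M=2$ we write $A=A_{12}$. Expanding the exponential gives
$$Z_J(A)=\sum_{k=0}^n(-1)^kX_kA^{N-qk},\qquad X_k=\sum_{|S|=qk}\operatorname{PF}(J_S)^2.\tag{3}$$
This is a real polynomial of degree $n$ in $A^q$.

### 3.2 Zeros

We use the standard parametrization of the Fuss–Catalan law, cf. [5]. For $0\le\varphi\le\pi/q$, define $r>0$, $x$ and $h$ by
$$r^q=\frac{\sin\varphi}{\sin(q-1)\varphi},\qquad x=r^{q-1}\frac{\sin q\varphi}{\sin\varphi},\qquad h=\Big(1-\frac1q\Big)r^q\sin q\varphi-\varphi.\tag{4}$$
Then $1/(q-1)\le r^q\le1$, and $t=re^{i\varphi}$ solves $xt-t^q=1$. Thus $w_*=\log r+i\varphi$ is a critical point of
$$F(w)=xe^w-e^{qw}/q-w,$$
and $h=\operatorname{Im}F(w_*)$.

The second derivative $F''(w_*)=1-(q-1)t^q$ vanishes only at $\varphi=0$. Differentiating $x=t^{q-1}+t^{-1}$ therefore shows that $x(\varphi)$ decreases strictly from $x_c=q(q-1)^{-1+1/q}$ to $0$. As a function of $x$, $h$ increases from $-\pi/q$ to $0$, with $dh/dx=r\sin\varphi$.

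Let $\rho$ be the probability measure on $[0,x_c]$ with density $(q/\pi)\,r\sin\varphi$. Under $\rho$, the variable $x^q$ has the Fuss–Catalan law. The quantiles $0=x_0<x_1<\dots<x_n=x_c$ of $\rho$ are determined by $Nh(x_j)=-(n-j)\pi$. They satisfy
$$Nx_j\ge\pi j,\qquad Nx_j\to t_j\quad\text{for fixed }j.\tag{5}$$

**Theorem 1.** *Let $M=2$, let $q\ge4$ be even, and let $N=qn\to\infty$. Count zeros with multiplicity.*

*(i) For every $\delta>0$ there is $K$ such that, for all large $N$, the following holds with probability at least $1-\delta$. The disc $|A|<x_K$ contains exactly $qK$ zeros of $Z_J$. All other zeros are simple and lie on $\mathcal S$, one in each interval $e^{2\pi il/q}(x_{j-1},x_j)$, where $K<j\le n$ and $0\le l<q$.*

*(ii) With probability tending to one, the number of zeros off $\mathcal S$ equals $2q\,\nu(g_N^2)$. It converges in law to $2q\,\nu(g^2)$, where $g$ is a standard normal variable. In particular,*
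$$\lim_{N\to\infty}\mathbb P(\text{all zeros of }Z_J\text{ lie on }\mathcal S)=\mathbb P(g^2<1+\mu_1)\in(0,1).$$

Part (i) implies that the empirical law of the moduli of the zeros converges in probability to $\rho$. So the density found in [4] for the average also holds for a single sample.

For $q=4$ we have $W(\sqrt2\,u)=\cos u\cosh u$. The first minimum is at the root $u=3.9266\ldots$ of $\tan u=\tanh u$, and $\mu_1=17.951\ldots$. The first eight zeros leave the star when $|g_N|$ exceeds $4.353\ldots$. This has limiting probability about $1.34\cdot10^{-5}$.

### 3.3 Quasi-averages

Now let $M$ be any even number. A *phase* $\gamma$ is a perfect matching of $\{1,\dots,M\}$ together with a root $\omega_e^q=-1$ for each matched pair $e$. Let $U^\gamma$ be the antisymmetric matrix with entries $\omega_e$ on the matched pairs and zero on the other pairs. Write $\langle A,U\rangle=\sum_eA_eU_e$.

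A complex antisymmetric matrix $B$ is called *generic* if exactly one phase maximizes the weight $\operatorname{Re}\langle B,U^\gamma\rangle$. This holds outside finitely many real hyperplanes.

**Theorem 2.** *Fix even $M\ge2$ and even $q\ge4$, and let $B$ be generic with maximizing phase $\gamma$. There is $a_0>0$ such that for each $0<a<a_0$, as $N=qn\to\infty$,*
$$\mathbb E\,\Big|\frac{Z_J(aB)}{\mathbb EZ_J(aB)}-1\Big|^2=O(1/N).$$
*The order parameter $Q^{(N)}(aB)$ of a single sample converges in probability to a nonrandom matrix $Q(aB)$, and*
$$\lim_{a\downarrow0}Q(aB)=-U^\gamma .$$

The replicas thus pair up along the maximum weight perfect matching for the edge weights $\max_{\omega^q=-1}\operatorname{Re}(\omega B_e)$. The symmetry $\mathbb Z_2^M$ is broken to $\mathbb Z_2^{M/2}$.

For $M=2$ and $q=4$, the quasi-average in the four successive quadrants of $B$ is $(-1+i)/\sqrt2$, $(1+i)/\sqrt2$, $(1-i)/\sqrt2$, $(-1-i)/\sqrt2$. These are the values of [2] with the second and third interchanged, as the evenness of $Z_J(A)$ requires.

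## 4 Large $N$ asymptotics and zeros for two replicas

In this section $c,C>0$ depend only on $q$.

### 4.1 Expansion around the average

Let $P_m(A)=e^{-\tau\partial_A^q}A^m$, so that $\mathbb EZ_J=P_N$ and $P_{qm}(0)=(-\tau)^m(qm)!/m!$. Put
$$p_m(A)=\frac{P_{qm}(A)}{P_{qm}(0)}=\sum_{j=0}^m\frac{(-1)^jm!}{(m-j)!\,n^j}\frac{(NA)^{qj}}{(qj)!}=\frac{m!}{(-n)^m}\oint\frac{e^{N(At-t^q/q)}}{t^{qm+1}}\frac{dt}{2\pi i}.\tag{6}$$
The series shows that
$$|p_m(A)|\le e^{N|A|}\quad(m\le n),\qquad p_n(t/N)\to W(t)\ \text{ locally uniformly}.\tag{7}$$
Write $\widehat Z=Z_J/P_N(0)$.

**Lemma 2.** *The variable $g_N$ converges to $g$ in total variation. There is a random variable $\varepsilon_N\ge0$ with $\mathbb E\varepsilon_N\le7/n$ such that, for all $A\in\mathbb C$ simultaneously,*
$$\big|\widehat Z(A)-p_n(A)-(g_N^2-1)\big|\le2\varepsilon_N\max_{0\le m\le n}|p_m(A)|.\tag{8}$$

*Proof.* Let colons denote Wick ordering in $J$. Apply $e^L=e^{\mathbb EL^2/2}\,{:}e^L{:}$ to the interaction term $L$. As in (2), we get $Z_J=e^{-\tau\partial_A^q}\,{:}Z_J{:}$. By (3) and $\mathbb EX_k=\binom N{qk}m_k$,
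$$\widehat Z=p_n+\sum_{k=1}^n\eta_k\,p_{n-k},\qquad\eta_k=\binom nk\frac{{:}X_k{:}}{\mathbb EX_k}.\tag{9}$$
The $\eta_k$ are centered and orthogonal, since they lie in different Wiener chaoses.

The following count is the one behind [6, Eq. (2.31)]. In $\mathbb E[{:}\operatorname{PF}(J_S)^2{:}\ {:}\operatorname{PF}(J_{S'})^2{:}]$, every coupling of the first two factors is contracted with one of the last two. Hence $S=S'$. Let $T\subset S$, with $|T|=qj$, be the set covered by the contractions between factors 1 and 3. The contractions 2–4 then also cover $T$, while the contractions 1–4 and the contractions 2–3 each cover $S\setminus T$. Bounding all signs by 1, we obtain
$$\mathbb E({:}X_k{:})^2\le\binom N{qk}\sum_{j=0}^k\binom{qk}{qj}m_j^2m_{k-j}^2 .$$
Now $m_jm_{k-j}/m_k=\binom kj/\binom{qk}{qj}$ and $\binom{qk}{qj}\ge\binom kj^q$. Since $q\ge4$,
$$\mathbb E\eta_k^2\le\binom nk^{2-q}\sum_{j=0}^k\binom kj^{2-q}\le\Big(2+\frac1k\Big)\binom nk^{-2}.$$
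Set $\varepsilon_N=\sum_{k=1}^{n-1}|\eta_k|$. From $\sum_{k=1}^{n-1}\binom nk^{-1}\le4/n$ we get $\mathbb E\varepsilon_N\le7/n$.

At $A=0$, formula (9) reads $g_N^2=1+\sum_{k=1}^n\eta_k$. Subtracting this from (9) removes $\eta_n$, because $p_0=1$. This proves (8).

The same identity gives $\mathbb Eg_N^4\le3+4/n$. The fourth moment theorem [13, Theorem 5.2.6] states that a variable $G$ of unit variance in a Wiener chaos of any order satisfies $d_{TV}(G,g)\le\frac2{\sqrt3}(\mathbb EG^4-3)^{1/2}$. It applies to $g_N$, which is multilinear and homogeneous in $J$. ∎

### 4.2 Upper bound on the star

For $0\le x\le x_c$, put $D(x)=n!\,n^{-n}e^{N\operatorname{Re}F(w_*)}$.

**Lemma 3.** *The point $w_*$ maximizes $\operatorname{Re}F$ on its vertical line. Moreover,*
$$\max_{0\le m\le n}|p_m(x)|\le D(x),\qquad D(x)\ge\sqrt n\,e^{cNx}.$$

*Proof.* Let
$$u(s,\theta)=xs\cos\theta-\frac{s^q}q\cos q\theta,\qquad\Lambda(s)=\max_\theta u(s,\theta)-\frac{s^q}q .$$
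The maximum is attained in $[0,\pi/q]$, because $\cos q\theta$ takes all its values there. On this interval
$$\partial_\theta u=s\sin\theta\,\Big(s^{q-1}\frac{\sin q\theta}{\sin\theta}-x\Big),$$
and $\sin q\theta/\sin\theta$ decreases from $q$ to $0$. So the maximizer $\vartheta(s)\in[0,\pi/q]$ is unique. It is $0$ if $qs^{q-1}\le x$, and it is the zero of the bracket otherwise. By (4), $\vartheta(r)=\varphi$, which is the first claim.

We have $s\Lambda'(s)=xs\cos\vartheta-s^q\cos q\vartheta-s^q$. In the first case this is at least $(q-2)s^q$. In the second it equals $s^q\big(\sin(q-1)\vartheta/\sin\vartheta-1\big)\ge0$. Hence $\Lambda$ is nondecreasing.

Put $y_*=nr^q\le n$, so that $D(x)=n!\,e^{y_*}y_*^{-n}e^{N\Lambda(r)}$. We have $\Lambda(r)\ge xr\cos(\pi/q)$ and $n!\,e^{y_*}y_*^{-n}\ge n!\,e^nn^{-n}\ge\sqrt n$. This gives the lower bound on $D$ and settles $m=0$.

For $m\ge1$, apply the Cauchy estimate to (6) on the circle of radius $s\le r$, where $ns^q=y=\min(m,y_*)$. It gives
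$$|p_m(x)|\le m!\,e^yy^{-m}e^{N\Lambda(r)} .$$
For $m\ge y_*$, the prefactor increases with $m$. For $m<y_*$, it is $m!\,e^mm^{-m}\le n!\,e^nn^{-n}$. In both cases it is at most $n!\,e^{y_*}y_*^{-n}$. ∎

### 4.3 Lower bound at the quantiles

**Lemma 4.** *There are $j_0$ and $N_0$ such that, for $N\ge N_0$ and $j_0\le j\le n$,*
$$(-1)^jp_n(x_j)\ge cN^{-1/2}D(x_j).$$

*Proof.* Put $t=e^w$ in (6). By conjugation symmetry,
$$p_n(x)=\frac{(-1)^nn!}{\pi n^n}\operatorname{Im}\int e^{NF(w)}\,dw,\tag{10}$$
along any path from the line $\operatorname{Im}w=0$ to the line $\operatorname{Im}w=\pi$. The main part of our path will be a level curve of $\operatorname{Im}F$ on which $\operatorname{Im}w$ increases. That part produces no cancellation, even at the edge $x_c$.

*The level curve.* Let $\theta_1=3\pi/(2q)$ and
$$v(s,\theta)=\operatorname{Im}F(\log s+i\theta)=xs\sin\theta-\frac{s^q}q\sin q\theta-\theta .$$
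Let $x>0$. For $0<\theta<\pi/q$, the function $v(\cdot,\theta)$ is strictly concave and tends to $-\infty$. Its maximum $H(\theta)$ is attained where $s^{q-1}\sin q\theta=x\sin\theta$. With $x(\theta)$ as in (4), differentiation gives
$$H'(\theta)=\big(x/x(\theta)\big)^{q/(q-1)}-1 .$$
This has the sign of $\theta-\varphi$, and $H(\varphi)=h$. So $H(\theta)>h$ for $\theta\ne\varphi$. For $\pi/q\le\theta\le\theta_1$, the function $v(\cdot,\theta)$ increases to $+\infty$. Finally, $v(0,\theta)=-\theta<h$ whenever $\theta>\varphi$.

We can therefore let $s(\theta)$ be the largest root of $v(s,\theta)=h$ for $0<\theta<\varphi$, and the smallest root for $\varphi<\theta\le\theta_1$. These roots are simple. The second definition also makes sense for $x=0$. Put $w(\theta)=\log s(\theta)+i\theta$ and $w(\varphi)=w_*$.

Suppose $0<\varphi<\pi/q$. Strict concavity gives $s(\theta)\to r$ as $\theta\uparrow\varphi$. As $\theta\downarrow0$ we have $s(\theta)\to\infty$, because $v\to0>h$ uniformly for bounded $s$. There $\operatorname{Re}F\to-\infty$, so the curve can be joined to the real axis at no cost. If $\varphi=0$, the curve starts on the real axis.

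*Near the saddle point.* Write $F(w_*+\zeta)=F(w_*)+F_2\zeta^2+F_3\zeta^3+O(\zeta^4)$. The formula for $F''(w_*)$ gives $\operatorname{Im}F_2\le0$, and Lemma 3 gives $\operatorname{Re}F_2\ge0$. Hence
$$\operatorname{Im}\big[F_2(-2+i)^2\big]\le-3|F_2|,\qquad\operatorname{Im}\big[F_2(\tfrac12+i)^2\big]\ge\tfrac34|F_2| .$$
The coefficient $F_2$ vanishes only at $\varphi=0$, where $F_3=-q/6$. At that point the cubic terms have the same signs as the quadratic ones:
$$\operatorname{Im}\big[F_3(-2+i)^3\big]=-\frac{11q}6,\qquad\operatorname{Im}\big[F_3(\tfrac12+i)^3\big]=\frac q{24}.$$
By compactness there is $\delta_0\in(0,\pi/(2q))$, independent of $\varphi$, such that
$$\operatorname{Im}F\big(w_*+\delta(-2+i)\big)<h<\operatorname{Im}F\big(w_*+\delta(\tfrac12+i)\big),\qquad0<\delta\le\delta_0 .$$
For $\theta>\varphi$, the set $\{s:v(s,\theta)>h\}$ is an interval with left endpoint $s(\theta)$. It follows that $|w(\varphi+\delta)-w_*|\le3\delta$. So the curve is continuous at $\varphi$, and
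$$\int_\varphi^{\varphi+\delta_0}e^{N\operatorname{Re}[F(w(\theta))-F(w_*)]}\,d\theta\ge\int_0^{\delta_0}e^{-CN\delta^2}d\delta\ge cN^{-1/2}.\tag{11}$$

*The rest of the path.* From $w(\theta_1)$ go horizontally to $\log r+i\theta_1$, and then vertically to $\log r+i\pi$. On the vertical part, comparison with $\theta=\pi/q$ gives
$$\operatorname{Re}[F-F(w_*)]\le-xr\Big(\cos\frac\pi q-\cos\theta_1\Big)-\frac{r^q}q(1+\cos q\theta).\tag{12}$$
The integral of $e^{N\operatorname{Re}[F-F(w_*)]}$ over this part is thus at most $CN^{-1/2}e^{-cNx}$.

On the level curve with $\theta>\varphi$ we have $\operatorname{Im}F'=s\,\partial_sv>0$. Since $\frac d{d\theta}F(w(\theta))$ is real and $\operatorname{Im}w'=1$, this derivative equals $-|F'|^2/\operatorname{Im}F'<0$. The point $w(\theta_1)$ depends continuously on $\varphi\in[0,\pi/q]$, so
$$\operatorname{Re}F(w(\theta_1))\le\operatorname{Re}F(w_*)-c .$$
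By (12), the same bound holds at the other end of the horizontal segment. On that segment $\operatorname{Re}F(\sigma+i\theta_1)=xe^\sigma\cos\theta_1-\sigma$ is convex in $\sigma$. Its length is bounded, so its relative contribution is at most $Ce^{-cN}$.

Now take $x=x_j$. On the whole level curve $e^{NF}=(-1)^{n-j}e^{N\operatorname{Re}F}$ and $\operatorname{Im}dw=d\theta$. From (10), (11) and the last two estimates,
$$(-1)^jp_n(x_j)\ge D(x_j)\big(cN^{-1/2}-CN^{-1/2}e^{-cNx_j}-Ce^{-cN}\big).$$
The lemma follows from (5). ∎

### 4.4 Proof of Theorem 1

Fix a large $T$ and consider the event
$$\mathcal E=\{g_N^2\le T,\ \varepsilon_N\le N^{-3/4}\}.$$
By Lemma 2, its probability tends to $\mathbb P(g^2\le T)$. On $\mathcal E$, Lemmas 2–4 and (5) give
$$\Big|\frac{\widehat Z(x_j)}{p_n(x_j)}-1\Big|\le C(T+1)e^{-cj}+CN^{-1/4},\qquad j_0\le j\le n .$$
Choose an even $K\ge j_0$ with $C(T+1)e^{-cK}<1/2$ and $W(t_K)>T+2$. For large $N$, the sign of $\widehat Z(x_j)$ is then $(-1)^j$ for $K\le j\le n$. So $\widehat Z$ has a zero in every interval $(x_{j-1},x_j)$ with $j>K$.

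The sign of $p_n(x_j)$ is $(-1)^j$ for all $0\le j\le n$. For $j<K$ this follows from (5), (7) and Lemma 1. Hence $p_n(A)=\prod_{j=1}^n(1-A^q/z_j^q)$ with $x_{j-1}<z_j<x_j$. On the circle $|A|=x_K$ this product gives
$$|p_n(A)|\ge|p_n(x_K)|\longrightarrow W(t_K)>T+2 .$$
On the same circle, (7) and (8) give $|\widehat Z-p_n|\le T+1+o(1)$. By Rouché's theorem, $\widehat Z$ has exactly $qK$ zeros in the disc. Together with the $q(n-K)$ zeros already found on the star, this accounts for all $N$ zeros. Since $T$ is arbitrary, (i) follows.

For (ii), note that (7) and (8) also give
$$\widehat Z(t/N)-\big(W(t)-1+g_N^2\big)\longrightarrow0,$$
uniformly on $\mathcal E$ and locally uniformly in $t\in\mathbb C$. The derivatives in $t$ converge as well.

Let $\Gamma\subset(0,T]$ be a compact set that avoids the points $1+\mu_j$. For $g_N^2\in\Gamma$, the Corollary shows that $W-1+g_N^2$ has exactly $K-2\nu(g_N^2)$ zeros in $[0,t_K]$, all simple and interior. By compactness of $\Gamma$, for large $N$ the polynomial $\widehat Z$ has the same number of zeros in $[0,x_K]$, all simple and nonzero. So exactly $2q\nu(g_N^2)$ of the $qK$ zeros in the disc lie off the star.

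We can choose $T$ and $\Gamma$ so that $\mathbb P(g^2\in\Gamma)$ is arbitrarily close to 1, and $g_N\to g$ in total variation. Finally, by Lemma 1, $\nu(s)=0$ exactly when $s\le1+\mu_1$. ∎

## 5 Quasi-averaging for an even number of replicas

### 5.1 Averaged partition function

For more than two replicas, the usual $(G,\Sigma)$ integral has additional saddle points whose action competes with that of the pairings [6, footnote 6]. A comparison of actions is therefore not enough. We use an integral over a compact manifold instead. It is a purely fermionic bosonization formula, cf. [14], and we include its short derivation.

Let $R$ be even, and fix $\lambda_e\in\{0,1,-1\}$ for each pair $e$ in $\{1,\dots,R\}$. A *$\lambda$-phase* is a perfect matching with numbers $\omega_e$ on its pairs such that $\lambda_e\omega_e^q=-1$. Assume that one exists. Put
$$Z^\lambda(A)=\exp\Big(-\tau\sum_e\lambda_e\partial_{A_e}^q\Big)\operatorname{Pf}(A)^N,\qquad S(U,A)=\langle A,U\rangle-\frac1q\sum_e\lambda_eU_e^q-\log\operatorname{Pf}U .$$

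**Lemma 5.** *For small $A$ and each $\lambda$-phase $\gamma$, the function $S(\cdot,A)$ has a unique critical point $U^\gamma(A)$ near $U^\gamma$. It is holomorphic in $A$, and $U^\gamma(0)=U^\gamma$. Let $S_\gamma(A)$ be the critical value. Uniformly for small $A$,*
$$Z^\lambda(A)=C_{N,R}\sum_\gamma e^{NS_\gamma(A)}\big(d_\gamma(A)+O(1/N)\big).\tag{13}$$
*The constant $C_{N,R}>0$ does not depend on $\lambda$. The coefficient $d_\gamma$ is holomorphic and nonzero, and it depends on $\lambda$ only through the critical point and the Hessian there. Moreover,*
$$\partial_AS_\gamma(A)=U^\gamma(A),\qquad\operatorname{Re}S_\gamma(A)=\frac R{2q}+\operatorname{Re}\langle A,U^\gamma\rangle+O(|A|^2).\tag{14}$$

*Proof.* Let $\Phi(U)=\exp(N\langle A,U\rangle-n\sum_e\lambda_eU_e^q)$. Comparing monomials gives
$$Z^\lambda(A)=\big[\Phi(\partial/N)\operatorname{Pf}^N\big](0)=\big[\operatorname{Pf}(\partial/N)^N\Phi\big](0).$$
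Since $\operatorname{Pf}(VGV^{\mathsf T})=\det V\operatorname{Pf}G$, the last expression does not change when $\Phi$ is replaced by the Haar average
$$\widetilde\Phi(G)=\int_{U(R)}\Phi(VGV^{\mathsf T})(\det V)^{-N}dV .$$
We have $\widetilde\Phi(VGV^{\mathsf T})=(\det V)^N\widetilde\Phi(G)$ for unitary $V$, and hence for all invertible $V$ by holomorphy. Therefore $\widetilde\Phi=\widetilde\Phi(\Omega)\operatorname{Pf}^N$, where $\Omega$ is the standard symplectic matrix with $\operatorname{Pf}\Omega=1$. Up to a positive factor depending only on $N$ and $R$, we find that $Z^\lambda(A)$ equals
$$\int_{\mathcal U}e^{NS(U,A)}\,dU,\qquad\mathcal U=\{V\Omega V^{\mathsf T}:V\in U(R)\}.$$
Here $\mathcal U$ is the compact analytic manifold of antisymmetric unitary matrices, with its invariant measure. Each of its tangent spaces is a real form of the space of complex antisymmetric matrices. Its analytic charts therefore extend to local holomorphic coordinates on that space.

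On $\mathcal U$ we have $|\operatorname{Pf}U|=1$, $|U_e|\le1$ and $\sum_e|U_e|^2=R/2$. Hence
$$\frac R{2q}-\operatorname{Re}S(U,0)=\frac1q\sum_e\big(|U_e|^2+\lambda_e\operatorname{Re}U_e^q\big).\tag{15}$$
Each term is nonnegative, and it vanishes only if $U_e=0$ or $\lambda_eU_e^q=-1$. So the maxima of $\operatorname{Re}S(\cdot,0)$ on $\mathcal U$ are exactly the matrices $U^\gamma$.

These maxima are nondegenerate. Near $U^\gamma$, an unmatched pair contributes at least $|U_e|^2/2$ to the sum. A matched pair with $U_e=|U_e|\omega_ee^{i\psi}$ contributes at least $|U_e|^q(1-\cos q\psi)$. By unitarity, $1-|U_e|^2$ is at most the sum of $|U_{e'}|^2$ over the unmatched pairs. Thus (15) is at least $c|U-U^\gamma|^2$.

Each $U^\gamma$ is also a critical point of the holomorphic function $S(\cdot,0)$. Its derivative is $-\lambda_e\omega_e^{q-1}-\omega_e^{-1}=0$ for a matched pair, and both terms vanish for an unmatched pair. The implicit function theorem now gives $U^\gamma(A)$ and (14).

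In a chart $u$ centered at $U^\gamma$, the critical point is $u(A)=O(|A|)$. Shift the contour to $u+\xi(u)u(A)$, where $\xi$ is a fixed cutoff equal to 1 on a small ball about 0. Stokes' theorem leaves the integral unchanged. For small $A$ we have $\operatorname{Re}S\le\operatorname{Re}S_\gamma(A)-c|u|^2$ on this ball. Outside the balls, $\operatorname{Re}S\le R/(2q)-c+O(|A|)$, which is below every $\operatorname{Re}S_\gamma(A)$ by a fixed amount. Laplace's method gives (13). The coefficient $d_\gamma$ is the continued density of $dU$ times $\det(-S'')^{-1/2}$, both evaluated at $u(A)$. ∎

### 5.2 Proof of Theorem 2

Take $R=M$ and all $\lambda_e=1$. By (14) and genericity, for each sufficiently small $a>0$ the phase $\gamma$ strictly dominates (13) in a neighborhood of $aB$. In that neighborhood, Cauchy's estimates give
$$N^{-1}\partial_A\log\mathbb EZ_J(A)\longrightarrow U^\gamma(A).\tag{16}$$

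Next take $R=2M$ and the source $A\oplus\bar A$. Let $\lambda_e=1$ inside the two blocks, and let $\lambda_e=\ell$ for pairs that join them. For $\ell=0$, the function $Z^\lambda$ equals $|\mathbb EZ_J(A)|^2$. For $\ell=-(-1)^{q/2}$, it equals $\mathbb E|Z_J(A)|^2$. This follows from the computation of (2) and $\kappa\bar\kappa=1$.

In both cases $\gamma\oplus\bar\gamma$ is the unique phase of maximal weight for $B\oplus\bar B$. Indeed, pairs that join the blocks have weight zero. A phase that uses such pairs restricts to an incomplete matching in each block. Complete this matching inside the block and average over the roots on the added pairs. The roots sum to zero, so the incomplete weight is the average of the weights of several distinct phases. By genericity it is strictly below the maximum. After decreasing $a_0$, the phase $\gamma\oplus\bar\gamma$ therefore dominates (13) in both cases for $A$ near $aB$.

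The action is invariant under a change of sign of the off-diagonal blocks of $U$. By uniqueness, the critical point of $\gamma\oplus\bar\gamma$ is block diagonal. The actions for the two values of $\ell$ differ by terms that vanish to order $q\ge4$ on block diagonal matrices. So they have the same critical point, critical value and Hessian. (At zero source this is the factorization of one-loop determinants observed in [8].) Lemma 5 gives
$$\mathbb E\,\Big|\frac{Z_J(A)}{\mathbb EZ_J(A)}-1\Big|^2=\frac{\mathbb E|Z_J(A)|^2}{|\mathbb EZ_J(A)|^2}-1=O(1/N),$$
uniformly in a neighborhood of $aB$.

The ratio $Z_J/\mathbb EZ_J$ is holomorphic there. By Cauchy's formula, its first derivatives at $aB$ tend to zero in mean square. Together with (16), this gives $Q^{(N)}(aB)\to-U^\gamma(aB)$ in probability. Finally, $U^\gamma(aB)\to U^\gamma$ as $a\downarrow0$. ∎

## 6 Conclusion

For Gaussian couplings and even $q\ge4$, the symmetry breaking of [2] takes place in a single sample. For two replicas, the rays across which the order parameter jumps carry all the zeros except for a number that is bounded in probability. The exceptions lie at distance of order $1/N$ from the origin. They are caused by the term $g_N^2-1$ in (8), which is the half-wormhole contribution of [6]. For any fixed even number of replicas and a generic source, each replica acquires a nonzero quasi-average with exactly one partner.

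Odd numbers of replicas, nongeneric sources and non-Gaussian couplings have not been treated here. The odd case is a natural next step, since the averaged partition function then vanishes identically and only a single sample can show the symmetry breaking.
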